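# Direct Alignment without the KL Barrier: Halving the Temperature Is Necessary and Sufficient

Claude

*Autonomous unpublished manuscript*

## Abstract

χ²-Preference Optimization (χPO; Huang et al., 2024) regularizes with the χ²-divergence plus $\gamma$ times the KL-divergence. Its guarantee is uniform over $\gamma\in(0,1]$, which suggests that the KL term is only a device for reparameterizing rewards. We ask what happens at $\gamma=0$, and find that the minimax rate is discontinuous there. With $n$ comparisons, temperature $\beta$, and a realizable policy class of log-size $d$, the optimal error in the regularized objective jumps from $O(d/(n\beta))$ to $\Theta(d/(n\beta^2))$. For learners that return a policy in the class, the worst-case cost of competing with policies of concentrability $C$ to accuracy $\varepsilon$ rises from $Cd/\varepsilon^2$ to $C^2d/\varepsilon^3$ samples.

The reward guarantee can be repaired at inference time, and the repair has a sharp threshold. Selecting a policy and then halving its temperature, which rejects exactly half of its samples, restores the fast rate. For every $s<2$ and a large enough constant reward range, no rejection sampler with acceptance probability $1/s$ can do so. The same threshold applies to χPO's own target when realizability is relaxed by an exponentially small amount in total variation.

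## 1 Introduction

Direct alignment methods fit a policy to preference data without a separate reward model. Their analyses accordingly assume that the policy class contains the optimal regularized policy. For DPO and χPO, this assumption is reward realizability in another form. The optimal policy gives every response positive probability, and its exponentially small probabilities record exactly how bad each bad response is.

In χPO, whose link function is $z+\log z$, this record is kept by the logarithm. Huang et al. (2024) attribute pessimism to the linear term, and add the logarithm so that the link can be inverted. They show that its weight $\gamma$ can be made arbitrarily small at no statistical cost. At $\gamma=0$, however, the optimal policy gives bad responses probability zero and says nothing more about them. There are two natural possibilities:

- The logarithm is an *algorithmic convenience*, and another training objective attains the same guarantee without it.
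- The logarithm is a *statistical resource*, and a learner needs the rewards of responses that it will never generate.

We show that the second is correct, and determine what can replace the missing information.

### 1.1 Contributions

Call a learner *$s$-proper* if its output is at most $s$ times a mixture of policies in the class. Such outputs are exactly those obtainable by rejection sampling from the mixture with $s$ draws on average. Minimizing any loss over the class is $1$-proper.

Our results are summarized below, with rates capped at a constant and dependence on the reward range suppressed.

| | $\gamma>0$ (χPO, upper bounds) | $\gamma=0$ (this paper, minimax) |
|---|---|---|
| Regularized suboptimality, any learner | $d/(n\beta)$ | $d/(n\beta^2)$ |
| Regret, $s$-proper with $s<2$ | $\beta C+d/(n\beta)$ | $\beta C+d/(n\beta^2)$ |
| Regret, $s$-proper with $s\ge2$ | $\beta C+d/(n\beta)$ | $\beta C+d/(n\beta)$ |

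The lower bound in the second row needs a reward range exceeding a constant that depends on $s$. The other two hold for rewards in $[0,1]$, as does a separation between $s=1$ and $s=2$. All three upper bounds follow from one guarantee, which allows a misspecified class.

**Technical highlights.** Comparisons between two good responses can be as rare as $\beta^2$. Comparisons of a good response with a bad one are more common, but they involve unmodeled rewards. We show that the common comparisons determine reward gaps up to a factor of two, and no better. To use this partial information, we couple each pair of policies and test a linear inequality on loss probabilities along the coupling.

### 1.2 Paper Organization

Section 2 gives background. Section 3 presents the algorithm and its guarantee. Section 4 explains the threshold and states the minimax rates, and Section 5 discusses limitations. Related work and proofs are in the appendix.

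**Notation.** We write $u_+=\max\{u,0\}$, $u_-=\max\{-u,0\}$ and $\sigma(u)=1/(1+e^{-u})$. In upper bounds, $\lesssim$ and $O_R(\cdot)$ hide factors $ce^{cR}$, where $R$ is the reward range and $c$ is absolute. In lower bounds, $\gtrsim$ hides constants depending only on $s$. The symbol $\asymp$ hides constants depending on $R$ and $s$.

## 2 Background

### 2.1 Offline Alignment

Prompts and responses range over finite sets. Each of $n$ independent samples is generated by drawing $x\sim\rho$ and two independent responses $a,b\sim\pi_{\rm ref}(\cdot\mid x)$, where $\pi_{\rm ref}>0$ is known. Response $a$ wins with probability $\sigma(r^\star(x,a)-r^\star(x,b))$, for an unknown reward $r^\star\in[0,R]$ with $R\ge1$. The learner sees the prompt, winner and loser $(x,a_+,a_-)$, and is given a finite policy class $\Pi$.

Expectations over $x,a,b,c$ take $x\sim\rho$ and independent $a,b,c\sim\pi_{\rm ref}(\cdot\mid x)$. A subscript, as in $\mathbb E_a$, means that only that variable is averaged. We usually suppress $x$. Set
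$$\langle f,f'\rangle=\mathbb E[f(a)f'(a)],\qquad w_\pi=\pi/\pi_{\rm ref},\qquad J(\pi)=\langle w_\pi,r^\star\rangle,\qquad \mathcal C^\pi=\|w_\pi\|^2 .$$
Here $\mathcal C^\pi$ is the single-policy concentrability coefficient.

For $\beta\in(0,1]$ and $\gamma\in[0,1]$, let $\pi^\star_{\beta,\gamma}$ maximize
$$J_{\beta,\gamma}(\pi)=J(\pi)-\tfrac\beta2(\mathcal C^\pi-1)-\beta\gamma D_{\rm KL}(\pi\,\|\,\pi_{\rm ref}).$$
By the KKT conditions, its density ratio $w$ satisfies, for a normalizer $\lambda(x)$,
$$\beta(w+\gamma\log w)=r^\star-\lambda\quad(\gamma>0),\qquad\qquad \beta w=(r^\star-\lambda)_+\quad(\gamma=0).\tag{1}$$

### 2.2 Guarantees with a KL Barrier

Suppose $\gamma>0$ and $\pi^\star_{\beta,\gamma}\in\Pi$. Delete the policies whose implicit rewards $\beta(w+\gamma\log w)$ vary by more than $2R$ at some prompt. Huang et al. (2024, Theorem 3.1 and its extension to $\gamma\le1$) show that, with probability $1-\delta$, χPO returns $\hat\pi\in\Pi$ with
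$$J(\pi)-J(\hat\pi)\lesssim\beta\,\mathcal C^\pi+\frac{\log(|\Pi|/\delta)}{n\beta}\quad\text{for all }\pi.\tag{2}$$
They also show that its implicit reward $\hat r$ satisfies $\mathbb E_x\mathrm{Var}_a(\hat r-r^\star)\lesssim\log(|\Pi|/\delta)/n$. By strong concavity, the suboptimality of $\hat\pi$ in $J_{\beta,\gamma}$ is at most this variance divided by $2\beta$. These facts give the χPO column of the table.

## 3 Alignment without the KL Barrier

### 3.1 Framework: Cooling a Policy

We measure the quality of a class by the pure χ² objective:
$$\mathrm{Gap}(\pi)=J_{\beta,0}(\pi^\star_{\beta,0})-J_{\beta,0}(\pi),\qquad \nu=\min_{\pi\in\Pi}\mathrm{Gap}(\pi).$$
Thus $\nu=0$ means $\pi^\star_{\beta,0}\in\Pi$. We make one assumption, which permits zero probabilities.

**Assumption 3.1.** Every $\pi\in\Pi$ satisfies $\beta w_\pi\le2R$.

**Lemma 3.1.** *For every $\gamma\in[0,1]$, the policy $\pi^\star_{\beta,\gamma}$ satisfies $\beta w\le 2R$. Suppose Assumption 3.1 holds and some member of $\Pi$ is within total variation distance $\epsilon$ of $\pi^\star_{\beta,\gamma}$ at every prompt. Then $\nu\le\beta+5R\epsilon$.*

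Under realizability, Assumption 3.1 can therefore be enforced by deleting policies.

**Definition 3.1.** For $s\ge1$, a learner is *$s$-proper* if its output always satisfies $\hat\pi\le s\bar\pi$ pointwise for some $\bar\pi\in\mathrm{conv}(\Pi)$. The mixture weights may depend on the data, but not on the prompt.

Our algorithm uses a particular output of this kind. The *$s$-cooling* of $\pi$ is the policy $\pi^{(s)}$ with density ratio
$$s\,(w_\pi-\tau)_+,$$
where $\tau(x)\ge0$ normalizes it. We have $\pi^{(1)}=\pi$, and by (1), cooling $\pi^\star_{\beta,0}$ gives $\pi^\star_{\beta/s,0}$. To sample from $\pi^{(s)}$, draw $a\sim\pi$ and accept with probability $(1-\tau/w_\pi(a))_+$. The overall acceptance probability is exactly $1/s$.

### 3.2 The Algorithm

Fix $s\in\{1,2\}$ and let $\kappa=\sigma'(4R)$. For a *challenger* $\pi'\in\Pi$ and a *candidate* $\pi\in\Pi$, let $w$ be the density ratio of $\pi'$ and $v$ that of $\pi^{(s)}$.

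**Coupling.** At each prompt, pair the responses that $w$ favors with those that $v$ favors:
$$\Gamma(a,b)=\frac{(w-v)_+(a)\,(v-w)_+(b)}{\mathbb E_c(w-v)_+(c)},$$
with $0/0=0$. The marginals of $\Gamma$ are $(w-v)_+$ and $(v-w)_+$, and its mass is at most one. Define
$$G=\beta\big(w(a)-w(b)\big),\qquad g=\tfrac\beta s\big(v(a)-v(b)\big),\qquad D=(w-v)(a)+(v-w)(b).$$
Then $G=sg+\beta D$, and $D>0$ on the support of $\Gamma$. The challenger claims that $a$ is better than $b$ by at least $G$. The candidate claims that it is better by at most $g$. We keep only the *active* pairs:
$$\Gamma^+=\Gamma\cdot\mathbf 1\{G\ge-\kappa\beta D\}.$$

**Linearizing the candidate's claim.** Suppose $a$ loses to an opponent $c$ with probability $p$. The candidate claims that $b$ loses to $c$ with probability at most
$$\psi_g(p)=\frac{e^gp}{1+(e^g-1)p},\qquad\text{where }\psi_g(\sigma(z))=\sigma(z+g).$$
We weight opponents by a density ratio $q$, and replace $\psi_g$ by a line $Ap+B$ whose coefficients depend on $(a,b,c)$:

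| | $q(c)$ | Line when $g>0$ | Line when $g\le0$ |
|---|---|---|---|
| $s=1$ | $w(c)$ | tangent to $\psi_g$ at $\sigma(\beta w(c)-\beta w(a))$ | $p+\kappa g$ |
| $s=2$ | $1$ | tangent to $\psi_g$ at $0$, namely $e^gp$ | $p+\kappa g$ |

The penalized violation of the claim is
$$S(\pi',\pi)=\mathbb E\Big[\Gamma^+(a,b)\,q(c)\Big(\sigma\big(r^\star(c)-r^\star(b)\big)-A\,\sigma\big(r^\star(c)-r^\star(a)\big)-B-\tfrac{\kappa\beta}8D\Big)\Big].$$
Given $x$, the pair $(a_+,a_-)$ has density $2\sigma(r^\star(a_+)-r^\star(a_-))$ with respect to $\pi_{\rm ref}\otimes\pi_{\rm ref}$. Hence $S(\pi',\pi)$ is the mean of the observable statistic
$$Z=\frac{q(a_+)}2\Big(\mathbb E_a\Gamma^+(a,a_-)-\mathbb E_b\big[\Gamma^+(a_-,b)A(a_-,b,a_+)\big]\Big)-\mathbb E_{a,b,c}\Big[\Gamma^+q\,\big(B+\tfrac{\kappa\beta}8D\big)\Big].\tag{3}$$

> **Algorithm 1 (select, then cool).**
> 1. For all $\pi',\pi\in\Pi$, let $\hat S(\pi',\pi)$ be the sample mean of (3).
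> 2. Choose $\tilde\pi\in\arg\min_{\pi\in\Pi}\max_{\pi'\in\Pi}\max\{\hat S(\pi',\pi),-\hat S(\pi,\pi')\}$.
> 3. Return $\hat\pi=\tilde\pi^{(s)}$.

When $s=2$, neither $q$ nor $A$ depends on the opponent. The algorithm then reads only the prompts and the losing responses.

### 3.3 Theoretical Guarantees

**Theorem 3.1.** *Suppose Assumption 3.1 holds, and let*
$$\mathcal E_1=\nu+\frac{\log(4|\Pi|/\delta)}{n\beta^2},\qquad \mathcal E_2=\nu+\beta+\frac{\log(4|\Pi|/\delta)}{n\beta}.$$
*With probability at least $1-\delta$, Algorithm 1 with $s\in\{1,2\}$ satisfies:*

1. *$J(\pi)-J(\hat\pi)\le\frac\beta2\mathcal C^\pi+O_R(\mathcal E_s)$ simultaneously for all policies $\pi$.*
2. *$J(\pi^\star_{\beta,0})-J(\hat\pi)\lesssim\sqrt{\beta\mathcal C^\star\mathcal E_s}+\mathcal E_s$, where $\mathcal C^\star\le 2R/\beta$ is the concentrability of $\pi^\star_{\beta,0}$.*
3. *If $s=1$, then $\mathrm{Gap}(\hat\pi)\lesssim\mathcal E_1$.*

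Since $\mathcal C^\pi\ge1$, the case $s=2$ recovers (2) whenever $\nu\lesssim\beta$. By Lemma 3.1, this includes every setting of Section 2.2. It also includes classes that carry no information about rewards below the threshold $\lambda$.

## 4 Understanding the Threshold

### 4.1 Why the Factor Is Two

This subsection is informal. Shift the threshold to zero, and consider a pool of unmodeled responses with rewards $r(c)\le0$. A response with reward $u\ge0$ loses to the pool with probability $L(u)=\mathbb E_c\,\sigma(r(c)-u)$. The slope $-(\log L)'(u)$ is a weighted average of $\sigma(u-r(c))$, so it lies in $[\frac12,1]$. Both endpoints can be approached, and the unmodeled rewards decide which applies.

A candidate can therefore understate a reward gap by almost a factor of two and still explain every comparison with the pool. Such a candidate is too flat, and leaks probability onto responses that it should exclude. Cooling by two doubles its gaps and removes the leak. With less cooling, the learner must wait for direct comparisons between two rare responses.

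### 4.2 Minimax Rates

An *instance* consists of prompt and response sets, $\rho$, $\pi_{\rm ref}$, a reward $r^\star\in[0,R]$, and a class with $\log|\Pi|\le d$ and $\pi^\star_{\beta,0}\in\Pi$. Learners may be randomized and know everything except $r^\star$. Suprema below range over instances.

**Theorem 4.1 (Discontinuity at $\gamma=0$).** *Let $R\ge1$, $d\ge1$ and $\beta\le1/32$. Then*
$$\inf_{\text{all learners}}\ \sup\ \mathbb E\,\mathrm{Gap}(\hat\pi)\asymp\min\Big\{1,\frac d{n\beta^2}\Big\}.$$
*Moreover, every $1$-proper learner has $\sup\mathbb E[J(\pi^\star_{\beta,0})-J(\hat\pi)]\gtrsim\min\{1,d/(n\beta^2)\}$.*

For example, take $R=1$, $\beta\to0$ and $d/\beta\ll n\le d/\beta^2$. In the worst case, every $1$-proper learner stays a constant below the reward of the target policy. By Theorem 3.1(2), the shortfall of the cooled policy is at most $o(1)$.

Our main result locates the transition. Define
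$$\mathfrak R_s=\inf_{s\text{-proper learners}}\ \sup\ \mathbb E\Big[\max_{\pi:\,\mathcal C^\pi\le C}J(\pi)-J(\hat\pi)\Big].$$

**Theorem 4.2 (Sharp threshold).** *Fix $s\ge1$ and $R\ge R_0(s)$, where $R_0(s)=O((2-s)^{-6})$ for $s<2$ and $R_0(s)=1$ for $s\ge2$. If $C$, $d$ and $1/\beta$ exceed a constant depending only on $s$, then for all $n$,*
$$\mathfrak R_s\asymp\begin{cases}\min\Big\{1,\ \beta C+\dfrac d{n\beta^2}\Big\},&1\le s<2,\\[3mm] \min\Big\{1,\ \beta C+\dfrac d{n\beta}\Big\},&s\ge2.\end{cases}$$

At the most favorable $\beta$, these rates are $(C^2d/n)^{1/3}$ and $(Cd/n)^{1/2}$. The threshold also applies to χPO's own target.

**Corollary 4.1 (Fragility of realizability).** *Fix $\gamma\in(0,1]$ and $s\in[1,2)$. There is $c_s>0$ with the following property. Replace the condition $\pi^\star_{\beta,0}\in\Pi$ by Assumption 3.1 together with*
$$\min_{\pi\in\Pi}\max_x D_{\rm TV}\big(\pi(\cdot\mid x),\pi^\star_{\beta,\gamma}(\cdot\mid x)\big)\le e^{-c_s/\beta}.$$
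*Then, under the conditions of Theorem 4.2, $\mathfrak R_s\asymp\min\{1,\beta C+d/(n\beta^2)\}$. Algorithm 1 with cooling factor two still attains (2), up to a constant depending on $c_s$.*

When $\beta\asymp n^{-1/2}$, a representation error of $e^{-\Omega(\sqrt n)}$ thus rules out (2) for χPO and for every other method that returns a member of $\Pi$.

## 5 Discussion

The KL term in χPO makes the policy class model the opponents that good responses usually face. Without that model, the regularized optimum is polynomially harder to estimate. The reward guarantee survives if the learner discards half of its samples at inference time.

Our results are statistical. Algorithm 1 compares all pairs of policies and uses exact expectations under $\pi_{\rm ref}$, and we do not know whether a simple loss can replace it. We have not optimized the factors $e^{O(R)}$. Our value of $R_0(s)$ is also very large: two is the exact threshold uniformly over reward ranges, but we do not determine the threshold for a given small range. Finally, the hard instances have so many prompts that none is likely to repeat.

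## A Additional Related Work

**The barrier condition.** Wang et al. (2023) extend DPO to $f$-divergences with a barrier at zero. Pipano et al. (2026) show, under mild regularity, that the DPO substitution is valid exactly when $f'(0^+)=-\infty$. Their result concerns one derivation, whereas our lower bounds concern all learning rules. Kallus (2025) allows an unknown preference link but keeps the barrier condition.

**χ²-regularization.** Zhao et al. (2025) obtain the rate $d/(n\beta)$ for strongly convex $f$, including pure χ², and extend it to comparisons. They assume a realizable reward class, and Theorem 4.1 shows that a realizable policy class is not enough. Viano et al. (2026) combine χ²-regularization with rating information. Huang et al. (2025) use rejection sampling to implement the pure χ² policy for a given reward model. Our cooling step uses the same kind of sampler.

**Misspecification.** Nika et al. (2024) and Shi et al. (2025) compare DPO with reward modeling when the classes are misspecified. We are not aware of earlier minimax rates for a realizable sparse χ² policy, or of a threshold in the acceptance probability.

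**Techniques.** Estimation through pairwise tests goes back to Le Cam (1973) and Birgé (1983), and our product construction follows Assouad (1983). That hidden heterogeneity attenuates log-odds is classical (Gail et al., 1984). That comparisons can conceal rare, very bad outcomes underlies results of Siththaranjan et al. (2024) and Gölz et al. (2025). In those works the heterogeneity comes from annotators or hidden context, while our instances obey the Bradley–Terry model exactly.

## B Proofs for Section 3

### B.1 Preliminaries

Let $w^\star$ and $\lambda$ be the density ratio and normalizer of $\pi^\star_{\beta,0}$. Put $r=r^\star-\lambda$, so that $r=\beta w^\star-r_-$. Expanding the objective gives
$$\mathrm{Gap}(\pi)=\tfrac\beta2\|w_\pi-w^\star\|^2+\langle w_\pi,r_-\rangle.\tag{4}$$

**Proof of Lemma 3.1.** Let $w$ be the ratio of $\pi^\star_{\beta,\gamma}$. At each prompt some response has $w\le1$, so the normalizer in (1) is at least $-\beta$. Any response with $w\ge1$ then has $\beta w\le R+\beta\le2R$.

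For $\gamma>0$, (1) gives
$$\mathrm{Gap}(\pi^\star_{\beta,\gamma})=\beta\,\mathbb E\big[\gamma(w^\star-w)\log w-\tfrac12(w^\star-w)^2\big].$$
Where $w\ge1$, the integrand is at most $\frac12\log^2w\le w/2$. Elsewhere it is at most $w\log(1/w)\le1/e$. The gap is therefore at most $\beta$.

Finally, consider two policies with $\beta w\le 2R$ that are within total variation $\epsilon$. Their rewards differ by at most $R\epsilon$, and their values of $\frac\beta2\mathcal C^\pi$ differ by at most $4R\epsilon$. ∎

Let $\pi^\circ\in\Pi$ attain $\nu$, with ratio $w^\circ$, and set $\zeta=\beta(w^\star-w^\circ)$. By (4),
$$r=\beta w^\circ+\zeta-r_-,\qquad\|\zeta\|^2\le2\beta\nu,\qquad\langle w^\circ,r_-\rangle\le\nu.\tag{5}$$
Write $z=r(c)-r(a)$. We have $|z|,r_-\le R$ and $|g|,|G|,|\zeta|\le2R$, and $\beta D\le6R$. On $[-4R,4R]$ we have $\sigma'\ge\kappa$, and $\sigma'\le1/4$ everywhere. Also $|A|,|B|\lesssim1$.

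For a challenger and a candidate, define
$$Q=\mathbb E[\Gamma^+D],\qquad U=\mathbb E[\Gamma^+r_-(b)].$$
Let $f_1\le(w-v)_+$ and $f_2\le(v-w)_+$ be the marginals of $\Gamma^+$. Then
$$Q=\langle f_1,(w-v)_+\rangle+\langle f_2,(v-w)_+\rangle\ge\|f_1\|^2+\|f_2\|^2,\tag{6}$$
and Cauchy–Schwarz gives
$$\mathbb E\big[\Gamma^+(|\zeta(a)|+|\zeta(b)|)\big]\le2\sqrt{\beta Q\nu}.\tag{7}$$
The same inequalities hold for $\Gamma^-=\Gamma-\Gamma^+$, with $Q^-=\mathbb E[\Gamma^-D]$ in place of $Q$.

Finally, let $T=\sigma(r(c)-r(b))-A\sigma(z)-B$. Since $\mathbb E_cq(c)=1$,
$$S=\mathbb E[\Gamma^+qT]-\kappa\beta Q/8.$$

### B.2 Supporting Lemmas

**Lemma B.1 (A good candidate passes).** *If the candidate is $\pi^\circ$, then $S\le-\kappa\beta Q/16+O_R(\nu)$.*

**Proof.** On the support of $\Gamma$ we have $v(b)>0$. Thus $w^\circ(b)=\tau+v(b)/s$, while $w^\circ(a)\le\tau+v(a)/s$. By (5),
$$r(a)-r(b)\le g+\xi,\qquad \xi=|\zeta(a)|+|\zeta(b)|+r_-(b).$$
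Hence $\sigma(r(c)-r(b))\le\sigma(z+g)+\xi/4$.

We also have $\sigma(z+g)\le A\sigma(z)+B$. For $g>0$ this follows from concavity of $\psi_g$, and for $g\le0$ from $\sigma'\ge\kappa$. Therefore $T\le\xi/4$.

Since $f_2\le v\le2w^\circ$, (5) and (7) give $\mathbb E[\Gamma^+\xi]\le2\sqrt{\beta Q\nu}+2\nu$. The AM–GM inequality finishes the proof. ∎

**Lemma B.2 (A good challenger detects errors).** *If the challenger is $\pi^\circ$, then*
$$S\ge\kappa\beta Q/16+\kappa U-O_R\big(\nu+(s-1)\beta\big).$$

**Proof.** Now $w=w^\circ$. Put $\xi=|\zeta(a)|+|\zeta(b)|+r_-(a)$. Since $f_1\le w^\circ$, we have $\mathbb E[\Gamma^+\xi]\le2\sqrt{\beta Q\nu}+\nu$. By (5), $r(a)-r(b)\ge G+r_-(b)-\xi$, so
$$T\ge T_0+\kappa r_-(b)-\xi/4,\qquad T_0=\sigma(z+G)-A\sigma(z)-B.$$
We bound $T_0$ on active pairs.

*Case $g\le0\le G$.* Here $T_0\ge\kappa(G-g)\ge\kappa(G-sg)/s\ge\kappa\beta D/2$.

*Case $g\le0$ and $G<0$.* Since the pair is active, $\sigma(z+G)-\sigma(z)\ge G/4\ge-\kappa\beta D/4$. Also $-g=(\beta D-G)/s\ge\beta D/2$. Hence $T_0\ge\kappa\beta D/4$.

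*Case $g>0$.* Since $G=sg+\beta D$,
$$T_0\ge\kappa\beta D-\eta,\qquad\eta=\big(A\sigma(z)+B-\sigma(z+sg)\big)_+.$$
Set $\eta=0$ in the first two cases. It remains to bound the mean of $\eta$.

For $s=1$, the line is tangent at $\sigma(z_0)$, where $z_0=\beta w^\circ(c)-\beta w^\circ(a)$. Since $|\psi_g''|\le2e^{2g}$, Taylor's theorem, (5) and boundedness give
$$\eta\lesssim(z-z_0)^2\lesssim\zeta(c)^2+r_-(c)+\xi.$$
Here $q=w^\circ\le2R/\beta$, so (5) gives $\langle q,\zeta^2+r_-\rangle\lesssim\nu$. As $\Gamma^+$ has mass at most one at each prompt, $\mathbb E[\Gamma^+q\eta]\lesssim\nu+\mathbb E[\Gamma^+\xi]$.

For $s=2$, $\eta$ is the positive part of $e^g\sigma(z)-\sigma(z+2g)$. Clearing denominators shows that this difference has the sign of $(e^g-1)(e^{z+g}-1)$. It is thus nonpositive for $z\le-g$, and its derivative in $z$ is at most $e^g/4$. Using $g\le G\le\beta w^\circ(a)$ and (5),
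$$\eta\lesssim(z+g)_+\le r_+(c)+\xi.$$
Since $\mathbb E_cr_+(c)=\beta$, we get $\mathbb E[\Gamma^+q\eta]\lesssim\beta+\mathbb E[\Gamma^+\xi]$.

Combining the cases,
$$S\ge\kappa\beta Q/8+\kappa U-O_R\big(\sqrt{\beta Q\nu}+\nu+(s-1)\beta\big),$$
and AM–GM gives the claim. ∎

**Lemma B.3 (Concentration).** *With probability at least $1-\delta$, every ordered pair involving $\pi^\circ$ satisfies*
$$|\hat S-S|\le\frac{\kappa\beta Q}{32}+O_R\Big(\frac{\log(4|\Pi|/\delta)}{n\beta^{3-s}}\Big).$$

**Proof.** By (3),
$$|Z|\lesssim q(a_+)(f_1+f_2)(a_-)+\mathbb E_af_1(a).$$
We have $f_1,f_2\lesssim1/\beta$, and $\mathbb E_cq(c)^2\le\max q\lesssim\beta^{s-2}$. Hence $|Z|\lesssim\beta^{s-3}$. The density of $(a_+,a_-)$ is at most $2$, so (6) gives $\mathbb EZ^2\lesssim\beta^{s-3}\cdot\beta Q$. Apply Bernstein's inequality, a union bound over at most $2|\Pi|$ pairs, and AM–GM. ∎

### B.3 Proof of Theorem 3.1

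Work on the event of Lemma B.3. By Lemmas B.1 and B.2, the objective in Step 2 is at most $O_R(\mathcal E_s)$ at $\pi^\circ$. The same is then true at $\tilde\pi$. Applying the lemmas to $\hat S(\pi^\circ,\tilde\pi)$ and $\hat S(\tilde\pi,\pi^\circ)$ gives
$$\beta Q(\pi^\circ,\tilde\pi)+U(\pi^\circ,\tilde\pi)\lesssim\mathcal E_s,\qquad\beta Q(\tilde\pi,\pi^\circ)\lesssim\mathcal E_s.\tag{8}$$
From now on the challenger is $\pi^\circ$ and the candidate is $\tilde\pi$, so $v$ is the ratio of $\hat\pi$.

**Loss below the threshold.** An inactive pair in the support of $\Gamma$ satisfies
$$w^\circ(b)\ge-G/\beta>\kappa D\ge\kappa(v-w^\circ)(b).$$
The second marginal of $\Gamma^-$ is therefore at most $w^\circ/\kappa$. It follows that
$$\langle v,r_-\rangle\le\langle w^\circ,r_-\rangle+\mathbb E[\Gamma r_-(b)]\le\nu+U+\nu/\kappa\lesssim\mathcal E_s.\tag{9}$$

**Loss above the threshold.** The marginals of $\Gamma$ give
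$$\beta\langle w^\circ-v,w^\star\rangle=\mathbb E\big[\Gamma\cdot\beta(w^\star(a)-w^\star(b))\big].$$
By (6), active pairs contribute at most $\beta\langle f_1,w^\star\rangle\le\beta\sqrt{Q\mathcal C^\star}$. On inactive pairs,
$$\beta(w^\star(a)-w^\star(b))=G+\zeta(a)-\zeta(b)\le-\kappa\beta D+|\zeta(a)|+|\zeta(b)|.$$
These pairs contribute at most $-\kappa\beta Q^-+2\sqrt{\beta Q^-\nu}\le\nu/\kappa$. Finally, $\beta\langle w^\star-w^\circ,w^\star\rangle\le\sqrt{2\beta\nu\mathcal C^\star}$ by (5). Together with (8) and (9), this gives
$$J(\pi^\star_{\beta,0})-J(\hat\pi)=\beta\langle w^\star-v,w^\star\rangle+\langle v,r_-\rangle\lesssim\sqrt{\beta\mathcal C^\star\mathcal E_s}+\mathcal E_s,$$
which is claim 2.

**Arbitrary comparators.** Optimality of $\pi^\star_{\beta,0}$ gives $J(\pi)-J(\pi^\star_{\beta,0})\le\frac\beta2(\mathcal C^\pi-\mathcal C^\star)$. Add claim 2, and use AM–GM to absorb the square root into $\frac\beta2\mathcal C^\star$. This proves claim 1.

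**Regularized suboptimality.** Let $s=1$. Exchanging challenger and candidate maps a pair $(a,b)$ to $(b,a)$, preserves $\Gamma$ and $D$, and replaces $G$ by $\beta D-G$. Every pair is therefore active in at least one of the two tests, and
$$\|w^\circ-v\|^2=\mathbb E[\Gamma D]\le Q(\pi^\circ,\tilde\pi)+Q(\tilde\pi,\pi^\circ).$$
By (4), $\mathrm{Gap}(\hat\pi)\le\beta\|v-w^\circ\|^2+2\nu+\langle v,r_-\rangle$. Claim 3 now follows from (8) and (9). ∎

## C Proofs for Section 4

**Upper bounds.** Delete the policies that violate Assumption 3.1. Run Algorithm 1 with cooling factor $1$ for Theorem 4.1 and for $s<2$, and with factor $2$ for $s\ge2$. The algorithm does not depend on $\delta$, so integrating the tail in Theorem 3.1 gives the bounds in expectation. Regret is always at most $R$, and the gap of a retained policy is at most $2R$. For Corollary 4.1, Lemma 3.1 gives $\nu\le(1+5R/c_s)\beta$.

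The rest of this appendix proves the lower bounds.

### C.1 A General Construction

Partition the responses into a *top* response $a_\top$, a *middle* set $M$ and a *pool* $P$. At every prompt, the reference policy gives mass $m_\top$ to $a_\top$ and $m_M$ to $M$, and is uniform within $M$ and within $P$. Fix two reward vectors $r^0,r^1$. Fix also two distributions $p^0,p^1$ on $\{a_\top\}\cup M$ that are uniform within $M$.

A *shuffle* of a reward vector permutes its entries within $M$ and within $P$, uniformly and independently. A pair of responses is *revealing* if its win probability, averaged over the shuffle, differs between $r^0$ and $r^1$. Pairs within $M$ or within $P$ are never revealing, since the average is $1/2$. Let $\alpha$ be an upper bound on the probability that two reference draws form a revealing pair.

Given an integer $k\ge2$ with $\log k\le d$, set
$$K=\lfloor d/\log k\rfloor,\qquad\omega=\min\{1,K/(8n\alpha)\},\qquad N=8n^2.$$
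The prompts are the triples $(i,j,l)\in[K]\times[k]\times[N]$, each with probability $\omega/(KkN)$. We call $i$ the *block* and $(i,j)$ the *group*. Any remaining probability goes to a dummy prompt with constant rewards.

Draw $\theta\in[k]^K$ uniformly. Prompt $(i,j,l)$ has type $1$ if $j=\theta_i$, and type $0$ otherwise. Its rewards are an independent shuffle of $r^1$ or $r^0$, according to its type. Let $\pi_\theta$ play $p^1$ or $p^0$ accordingly, and $\pi_{\rm ref}$ at the dummy prompt. The class $\Pi=\{\pi_\theta:\theta\in[k]^K\}$ has log-size at most $d$ and does not depend on the shuffles. It suffices to bound the risk averaged over $\theta$ and the shuffles.

Let $E_i$ be the event that no non-dummy prompt is sampled twice and no revealing pair is sampled in block $i$.

**Lemma C.1.** *We have $\mathbb P(E_i)\ge3/4$. Given any dataset in $E_i$, the coordinate $\theta_i$ is uniform. Given the data and $\theta$, the shuffles at unsampled prompts are uniform.*

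**Proof.** A repeat has probability at most $n^2/(2N)=1/16$. A revealing pair in block $i$ has probability at most $n\alpha\omega/K\le1/8$.

Without repeats, the likelihood of $\theta$, averaged over shuffles, factorizes over the samples. On $E_i$, no factor depends on $\theta_i$. Shuffles at unsampled prompts never enter the likelihood. ∎

### C.2 Proof of Theorem 4.1

Take $k=2$, $|M|=1$, $|P|=2$ and $m_\top=m_M=2\beta$. Define
$$Y(u)=\sigma^{-1}\big(\tfrac12\sigma(u)+\tfrac12\sigma(u-\tfrac14)\big).$$
Then $u-\frac14<Y(u)<u$, and strict concavity of $p(1-p)$ gives $0<Y'<1$. Listing top, middle and pool in order, let
$$r^1=\big(1;\ \tfrac34;\ 0,\tfrac14\big),\qquad r^0=\big(Y(1);\ Y(\tfrac34);\ 0,0\big).$$
Only the top–middle pair is revealing. We may take $\alpha=8\beta^2$, so $\omega\gtrsim\min\{1,d/(n\beta^2)\}$.

The top–middle reward gaps are $\Delta_1=\frac14$ and $\Delta_0=Y(1)-Y(\frac34)\in(0,\frac14)$. Let $p^j$ put mass $\frac12+\Delta_j$ on the top and the rest on the middle. This satisfies (1) with $\gamma=0$ and threshold $r^j(M)-\frac14+\Delta_j/2$, which exceeds the pool rewards. Hence $\pi_\theta=\pi^\star_{\beta,0}$.

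By (4), a prompt of type $j$ contributes at least $\frac14(\hat\pi(a_\top\mid x)-\frac12-\Delta_j)^2$ to the gap. Given data in $E_i$, each prompt in block $i$ has either type with probability $1/2$. Thus
$$\mathbb E\,\mathrm{Gap}(\hat\pi)\ge\tfrac34\,\omega\,(\Delta_1-\Delta_0)^2/16\gtrsim\omega.$$

For the second claim, consider a member of $\Pi$ with the wrong $i$th coordinate. It loses $(\Delta_1-\Delta_0)\Delta_1$ on the type-1 group of block $i$, and gains $(\Delta_1-\Delta_0)\Delta_0$ on the type-0 group. Its net loss in $J$ from that block is $(\Delta_1-\Delta_0)^2\omega/(2K)$. By Lemma C.1, a $1$-proper learner puts expected weight at least $3/8$ on such members. Summing over blocks gives expected loss $\gtrsim\omega$. ∎

### C.3 Proof of Theorem 4.2 and Corollary 4.1

We prove the bias and statistical terms on separate instances. This suffices because the maximum of two terms is at least half their sum.

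**The term $\beta C$, for any $s$ and $\gamma$.** Let $C'=\min\{C,1/\beta\}\ge4s$. Use one prompt and two responses. The first has reference mass $1/C'$ and reward $h=\beta C'/(2s)$, and the second has reward $0$. Take $\Pi=\{\pi^\star_{\beta,\gamma}\}$.

By (1), the first response has density ratio at most $1+h/\beta$, and hence probability at most $3/(4s)$. An $s$-proper output gives it probability at most $3/4$. The comparator that always plays it has concentrability $C'$, and the regret is at least $h/4\gtrsim\min\{1,\beta C\}$.

**The term $d/(n\beta)$, for any $s$.** In Section C.1, take $k=2$, $|M|=|P|=1$ and $m_\top=m_M=8\beta\le1/4$, with
$$r^1=(1;\ 0;\ \tfrac34),\qquad r^0=(0;\ 1;\ \tfrac34).$$
The optimum $p^j$ is the point mass on the response with reward $1$, with threshold $7/8$. We may take $\alpha=32\beta$.

At non-dummy prompts, an $s$-proper output never plays the pool. By Lemma C.1, its expected reward there is at most $\frac34\cdot\frac12+\frac14=\frac58$. The comparator that plays the pool has concentrability at most $2$ and earns $\frac34$. The regret is at least $\omega/8\gtrsim\min\{1,d/(n\beta)\}$.

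**The term $d/(n\beta^2)$, for $s<2$ and any $\gamma\in[0,1]$.** Let
$$k=\lceil26/(2-s)\rceil,\qquad t=1/k,\qquad\Lambda=4k^6,\qquad h=t+2t^2,$$
and assume $\beta\le t^3$ and $C\ge2k$. Take $|M|=k^3$, $|P|=k$, $m_\top=\beta/t$ and $m_M=\beta/t^2$. The pool then has mass at least $1/2$.

*Rewards.* Define $r^1$ as follows:

- the top has reward $h$;
- one middle response has reward $-\Lambda$, and the others have reward $0$;
- one pool response has reward $0$, and the others have reward $-\Lambda$.

Averaged over the shuffle, the top and a middle response lose to a pool response with probabilities
$$L_\top\ge t\,\sigma(-h),\qquad L_M=\tfrac12(t+t^3)+(1-t-t^3)\sigma(-\Lambda)\in\big[\tfrac t2,\tfrac t2+t^3\big].$$
Since the top has the highest reward, $L_\top<L_M$.

Let $r^0$ equal $0$ on the pool, $u=-\sigma^{-1}(L_M)$ on the middle, and $u+\Delta=-\sigma^{-1}(L_\top)$ at the top. Only top–middle pairs are then revealing, and we may take $\alpha=2k^3\beta^2$. We have $1\le u\le\log(2k)$ and
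$$e^\Delta\le\frac{t+2t^3}{2-t-2t^3}\cdot\frac{1+e^h-t}t=(1+2t^2)\Big(1+\frac{e^h-1+2t^3}{2-t-2t^3}\Big).$$
For $t\le1/26$,
$$e^h-1+2t^3\le t+3.3t^2\le(t/2+2t^2)(2-t-2t^3).$$
Therefore
$$0<\Delta\le t/2+4t^2.\tag{10}$$
This is the factor of two from Section 4.1. Adding $\Lambda$ to the rewards at type-1 prompts changes neither the data nor the regret, so the instance fits in the range $R_0=\Lambda+1$. We continue with the unshifted rewards.

*Policies.* Let $p^1$ be the point mass on the top. Let $p^0$ maximize the $(\beta,\gamma)$-regularized objective for $r^0$ among distributions on $\{a_\top\}\cup M$. By symmetry it is uniform within $M$, and both distributions satisfy Assumption 3.1. The density ratios of $p^0$ satisfy $w_M\le1/m_M$ and, by (1), $\beta(w_\top-w_M)\le\Delta$. Hence (10) gives
$$p^0(a_\top)\le t+\Delta/t\le\tfrac12+5t.\tag{11}$$

*Realizability.* Consider the unrestricted optimum. At type 1, apply (1) to the top, where $w\le t/\beta$. At type 0, apply it to the middle, where $w\le t^2/\beta$. Since $\beta\log(t/\beta)\le\sqrt{\beta t}\le t^2$, the normalizer satisfies $\lambda\ge t^2$ in both cases.

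Every response excluded in the definition of $p^j$ has reward at most $0$. When $\gamma=0$, these responses get no mass, so $\pi_\theta=\pi^\star_{\beta,0}$. When $\gamma>0$, their density ratios are at most $e^{-t^2/\beta}$. Excluding them lowers the normalizer and raises all remaining probabilities. The total variation distance to $p^j$ thus equals the excluded mass, which is at most $e^{-t^2/\beta}$. This gives the hypothesis of Corollary 4.1 with $c_s=t^2$.

*Regret.* The comparator plays a pool response of reward $0$ at every non-dummy prompt, and $\pi_{\rm ref}$ at the dummy prompt. Its concentrability is at most $2k$.

Write $\hat\pi\le s\bar\pi$ with $\bar\pi\in\mathrm{conv}(\Pi)$. Let $\mu_i$ be the weight that $\bar\pi$ puts on members with the correct $i$th coordinate. The output never plays the pool at non-dummy prompts. By (11), at every type-1 prompt of block $i$ it therefore gives the middle mass at least
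$$y_i=\big(1-s(\tfrac12+5t+\mu_i)\big)_+.$$
Given data in $E_i$, Lemma C.1 shows that $\mu_i$ has mean $t$. The conditional mean of $y_i$ is then at least $(2-s)/2-12t\ge t$. Thus $\mathbb E y_i\ge3t/4$.

At least half of the prompts in each group are unsampled. At an unsampled type-1 prompt, every middle response has mean reward $-t^3\Lambda$, given the data and $\theta$. All rewards are at most $k$. Summing the learner's average reward over the $k$ groups of a block therefore gives, in expectation, at most
$$k^2-\tfrac12\cdot\tfrac{3t}4\cdot t^3\Lambda=-k^2/2.$$
There are $K$ blocks, and each group has probability $\omega/(Kk)$. The expected regret is at least
$$\omega k/2\gtrsim\min\{1,d/(n\beta^2)\}.$$
This completes the proofs of Theorem 4.2 and Corollary 4.1. ∎
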